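# The Approximate Rank of Expectile Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile matrix factorization (EMF) fits a low-rank matrix under asymmetric least squares in order to estimate the $\omega$th expectile of each entry of a random matrix. This presumes that the matrix of expectiles is nearly of low rank. We examine the presumption in a basic latency model, where each entry is the sum of a client delay and an independent service delay. The mean matrix then has rank at most two. For every $\omega\ne1/2$, we prove that approximating the expectile matrix entrywise within $\varepsilon$ requires worst-case rank $\exp(\Theta((D_\omega/\varepsilon)^{1/3}))$ as $\varepsilon\to0$. Here $D_\omega=(1-2\omega)\log\frac{1-\omega}{\omega}$, and the implied constants are absolute. An $n\times n$ expectile matrix can stay at root mean square distance $1/\mathrm{polylog}(n)$ from all matrices of rank $n/8$, even when the delays have smooth densities. Nevertheless, factorizing the characteristic functions of the entries recovers it with error $O(n^{-1/2})$ from a constant fraction of the entries.

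## Introduction

Low-rank models are widely used to predict unmeasured latencies between clients and services. A latency is a sum of delays shared by many client-service pairs, and expectation is linear, so the matrix of mean latencies has low rank.

Means describe skewed data poorly. Zhu et al. (2017) therefore introduced EMF, which combines a rank constraint with the expectile loss of Newey and Powell (1987). They proposed varying the level $\omega$ to study both the center and the tails of the entries. Low-rank structure is likewise imposed in principal component analysis with an asymmetric norm (Tran et al. 2019) and in quantile factor models (Chen, Dolado, and Gonzalo 2021).

However, expectiles are not linear, so the reason for low rank does not carry over. In this paper we ask: *if the mean matrix has low rank because delays add, what rank does the expectile matrix need?*

Existing approximation results do not settle this. Udell and Townsend (2019) bound the approximate rank of matrices generated by piecewise analytic functions of latent vectors. Our latent variables are entire distributions, and expectiles are not smooth in them. The covering argument for Lipschitz models (Chatterjee 2015) gives only the upper bound $\exp(O_\omega(1/\varepsilon))$.

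The closest work in technique is that of Gopalan et al. (2025). They show that two parties holding the laws of independent $A,B\in[0,1]$ need $\widetilde\Theta(\varepsilon^{-2/5})$ bits to estimate $\mathbb E|A-B|$ within $\varepsilon$. Like them, we use coarse descriptions of the two laws for the upper bound and an embedded inner product for the lower bound. Their functional is bilinear, however, and its matrix has approximate rank $O(1/\varepsilon)$. For expectiles the rank itself is exponential, with exponent $1/3$.

We obtain three results. *First*, we determine the logarithm of the worst-case approximate rank up to absolute constants, including its dependence on $\omega$. *Second*, we show that the obstruction persists in Frobenius norm, at rank proportional to the matrix size, and for smooth perturbations of a truncated exponential law. *Finally*, we show that it comes from the rank constraint and not from a lack of information: a spectral algorithm estimates the expectile matrices at all levels, at the minimax rate for each fixed level.

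**Notation**: We write $\|M\|_{\max}$, $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$ for the entrywise maximum, spectral, Frobenius and nuclear norms. The all-ones matrix is $\mathbf J$, and $x_\pm=\max(\pm x,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts on $O(\cdot)$ show what else a constant depends on. Throughout,
$$\kappa=\frac{1-\omega}{\omega},\qquad \ell=\log\kappa,\qquad D_\omega=(1-2\omega)\ell,\qquad w_-=\min(\omega,1-\omega).$$
Thus $D_\omega$ is the Kullback–Leibler divergence between the Bernoulli laws with parameters $\omega$ and $1-\omega$.

## Expectile Matrices

The $\omega$th expectile of a bounded random variable $b$ minimizes $\mathbb E[\omega(b-t)_+^2+(1-\omega)(b-t)_-^2]$ over $t$. Equivalently, it is the zero of
$$\Phi(t)=t-\mathbb Eb+(\kappa-1)\,\mathbb E(t-b)_+ .\tag{1}$$
The *expectile matrix* $E^\omega$ of a random matrix $(b_{ij})$ collects the expectiles of its entries. It is the unconstrained minimizer of the expected EMF objective.

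Let $\mathcal P$ be the set of probability laws on $[0,1]$. In the *additive model*,
$$b_{ij}=A_{ij}+B_{ij},\qquad A_{ij}\sim P_i\in\mathcal P,\quad B_{ij}\sim Q_j\in\mathcal P,$$
with all variables independent. Each client and each service has its own delay distribution.

Such heterogeneity is what makes it useful to vary $\omega$. Under identically distributed additive noise, the matrices $E^\omega$ differ only by multiples of $\mathbf J$, and no service has a longer tail than another.

In the additive model, $E^{1/2}$ has rank at most two. An asymmetric loss need not destroy this. For example, the loss $e^t-t-1$ estimates $\log\mathbb Ee^{b_{ij}}$, which is again a row term plus a column term.

For an $m\times n$ matrix $E$, define
$$\operatorname{rank}_\varepsilon(E)=\min\{\operatorname{rank}M:\|M-E\|_{\max}\le\varepsilon\},\qquad 
\Delta_r(E)=\min_{\operatorname{rank}M\le r}\frac{\|M-E\|_F}{\sqrt{mn}}.$$
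Let $r_\omega(\varepsilon)$ be the supremum of $\operatorname{rank}_\varepsilon(E^\omega)$ over additive models of all sizes.

## Theoretical Results and Algorithm

**Theorem 1 (Approximate rank).** *There are absolute constants $c,C>0$ such that, for every $\omega\ne1/2$ and all $0<\varepsilon\le\varepsilon_0(\omega)$,*
$$c\left(\frac{D_\omega}{\varepsilon}\right)^{1/3}\le\log r_\omega(\varepsilon)\le C\left(\frac{D_\omega}{\varepsilon}\right)^{1/3}.$$

Thus the worst-case entrywise error at large rank $r$ is of order $D_\omega(\log r)^{-3}$. The next theorem shows that averaging over entries does not restore polynomial decay.

**Theorem 2 (Frobenius error).** *Fix $\omega\ne1/2$ and an integer $\beta\ge0$. Let $n=2^d$, with $d$ even and sufficiently large.*

*(a) Some $n\times n$ additive model satisfies*
$$\Delta_{\sqrt n}(E^\omega)\ge cD_\omega(\log n)^{-13/4},\qquad \Delta_{n/4}(E^\omega)\ge cD_\omega(\log n)^{-7/2}.$$

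*(b) Some $n\times n$ additive model satisfies*
$$\Delta_{n/8}(E^\omega)\ge(\log n)^{-(2\beta+6)^2},$$
*although all its delays have smooth densities within $O_{\omega,\beta}(1/\log n)$, in $C^\beta[0,1]$, of the density proportional to $\kappa^s$.*

These bounds hold for every output of EMF with the stated rank, whatever the solver or the amount of data. They also limit nuclear norm constraints. Since $\Delta_r(M)\le\|M\|_*/(n\sqrt r)$, a matrix whose error is at most half the second bound in (a) has nuclear norm at least $cD_\omega n^{3/2}(\log n)^{-7/2}$. For comparison, every matrix with entries in $[0,2]$ has nuclear norm at most $2n^{3/2}$.

We now show that $E^\omega$ is nevertheless easy to estimate, even when a request may take one of $k$ routes.

**Assumption 1 ($k$ routes).** *The $b_{ij}$ are independent, with laws $\sum_{h=1}^k x_{ih}y_{jh}\,(P_{ih}*Q_{jh})$. Here $P_{ih},Q_{jh}\in\mathcal P$, $x_{ih},y_{jh}\ge0$, and $\sum_hx_{ih}y_{jh}=1$. Each entry is observed with probability $R$, independently of everything else.*

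The additive model is the case $k=1$. Convolution multiplies characteristic functions, so the matrix $(\mathbb E\cos\lambda b_{ij})$ has rank at most $2k$ for every $\lambda$. Algorithm 1 factorizes these matrices and computes expectiles afterwards.

> **Algorithm 1** Expectiles from factorized characteristic functions
>
> 1. **Input**: the observed entries $b_{ij}$, $(i,j)\in\Omega$, and $k$, $R$.
> 2. Set $T=\lceil Rm\rceil$ and $\lambda_\nu=(2\nu-1)\pi/4$.
> 3. For $\nu=1,\dots,T$, let $Y^\nu_{ij}=R^{-1}\cos(\lambda_\nu b_{ij})$ on $\Omega$ and $0$ elsewhere. Let $\hat K^\nu$ be the rank-$2k$ truncated SVD of $Y^\nu$.
> 4. For $t\in[0,2]$, let $\hat F_{ij}(t)$ be $\sum_{\nu\le T}\lambda_\nu^{-1}\hat K^\nu_{ij}\sin(\lambda_\nu t)$, clipped to $[0,1]$.
> 5. **Output**: for any $\omega$, the zero $\hat E^\omega_{ij}\in[0,2]$ of $t\mapsto(1-\omega)\int_0^t\hat F_{ij}-\omega\int_t^2(1-\hat F_{ij})$.

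The ingredients are familiar. Characteristic functions are used in network tomography (Chen, Cao, and Bu 2010), and Step 3 is standard spectral completion. Matrices of distributions have been completed under other structural assumptions by Feitelberg et al. (2024) and Wang and Wong (2026).

**Theorem 3 (Estimation).** *Suppose Assumption 1 holds, $k\le m\le n$, and $Rn\ge\log(2n)$. Then*
$$\mathbb E\sup_{0<\omega<1}\ w_-^2\,\frac{\|\hat E^\omega-E^\omega\|_F^2}{mn}\le\frac{Ck}{Rm}.$$
*Conversely, for each $\omega$, every estimator has mean squared error per entry at least $c\min\{1,k/(w_-Rm)\}$ on some such model.*

Fix $R$ and $\omega\ne1/2$, and take the model of Theorem 2(a). Algorithm 1 has root mean square error $O_{\omega,R}(n^{-1/2})$. EMF has error at least $cD_\omega(\log n)^{-7/2}$ at every rank up to $n/4$. All proofs follow the references.

## Concluding Remarks

Additive delays give a mean matrix of rank at most two, while at every other level the worst-case approximate rank is $\exp(\Theta((D_\omega/\varepsilon)^{1/3}))$. Low rank survives in the characteristic functions, and factorizing them gives the optimal estimation rate.

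The lower bounds are asymptotic and worst-case, so they do not contradict the experiments of Zhu et al. (2017). Two gaps remain. In Frobenius norm, we place the worst-case error at rank $r$ only between orders $(\log r)^{-13/4}$ and $(\log r)^{-3}$. The two bounds of Theorem 3 also differ by a factor $1/w_-$.

## Preliminaries

For a complex matrix $K$, let $\gamma_2(K)$ be the least value of $\max_i\|x_i\|\max_j\|y_j\|$ over Hilbert space representations $K_{ij}=\langle x_i,y_j\rangle$. This is a norm, and it is submultiplicative under entrywise products. It is unchanged by adding zero rows or columns, or by multiplying rows or columns by complex numbers of modulus one.

**Lemma 1 (Birman–Solomjak; Theorem 2.7.5 of van der Vaart and Wellner 1996).** *For $L\ge1$, the monotone functions from $[0,1]$ to $[0,1]$ can be covered by $e^{CL}$ balls of radius $1/L$ in $L^2[0,1]$.*

**Lemma 2 (Johnson–Lindenstrauss; see Alon et al. 2013).** *Every real $m\times n$ matrix $K$ satisfies $\operatorname{rank}_\varepsilon(K)\le C(1+\gamma_2(K)^2/\varepsilon^2)\log(m+n)$.*

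**Lemma 3 (Integrated form of Corollary 3.12 and Remark 3.13 of Bandeira and van Handel 2016).** *Let $X$ be $m\times n$ with $m\le n$. Suppose its entries are independent and centered, with variance at most $v$ and absolute value at most $a$. Then $\mathbb E\|X\|_2^2\le C(nv+a^2\log(2n))$.*

## Proofs

### Roadmap

Reflecting both delays about $1/2$ turns $E^\omega$ into $2\mathbf J-E^{1-\omega}$. This changes approximate ranks by at most one, and changes only signs in (7) and (8) below. We therefore assume $\omega<1/2$ when proving Theorems 1 and 2, so that $\kappa>1$.

Let $A\sim P$ and $B\sim Q$ be independent, with distribution functions $F$ and $G$. Put $g_t(s)=1+(\kappa-1)G(t-s)$. Since $(t-A-B)_+=\int\mathbb 1(A\le s)\mathbb 1(B\le t-s)\,ds$, equation (1) gives
$$\Phi(t)=t-\mathbb EA-\mathbb EB+\int_{\mathbb R}F(s)(g_t(s)-1)\,ds,\qquad \Phi'(t)=\mathbb E\,g_t(A)\in[1,\kappa],\tag{2}$$
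where $\Phi'$ is the right derivative. Write $e(P,Q)$ for the zero of $\Phi$.

We give $\mathcal P$ the Wasserstein metric $W_1$, which makes it compact. The function $b\mapsto t-b+(\kappa-1)(t-b)_+$ is $\kappa$-Lipschitz and $\Phi'\ge1$, so
$$|e(P,Q)-e(P',Q')|\le\kappa\big(W_1(P,P')+W_1(Q,Q')\big).\tag{3}$$

For the upper bound, we approximate the zero of $\Phi$ using phases $e^{\mathrm i\lambda\Phi(t)}$ with bounded $\lambda$. The exponent $1/3$ comes from the following estimate.

**Lemma 4.** *Let $F_i$ and $G_j$ be monotone functions on an interval $J$. Suppose all $F_i$ take values in one interval of length $p$, and all $G_j$ in one interval of length $q$. Then*
$$\gamma_2\big((e^{\mathrm i\lambda\int_JF_iG_j})_{ij}\big)\le\exp\big(C+C(|\lambda|\,|J|\,pq)^{1/3}\big).$$

To obtain the dependence on $\omega$, we compare this cost with the slope of $\Phi$ near its zero.

**Lemma 5.** *Fix $(P^0,Q^0)\in\mathcal P^2$ and let $e^0=e(P^0,Q^0)$. There are an open neighborhood $\mathcal N$ of this pair and numbers $\sigma\ge1$, $N\ge1$, $0<\delta<1/2$ such that, with $I=[e^0-2\delta,e^0+2\delta]$:*

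*(i) every pair in $\mathcal N$ has $|e(P,Q)-e^0|\le\delta$, and $\Phi'\ge\sigma/2$ on $I$;*

*(ii) if all pairs $(P_i,Q_j)$ lie in $\mathcal N$, then for $t\in I$ and real $\lambda$,*
$$\gamma_2\big((e^{\mathrm i\lambda\Phi_{ij}(t)})_{ij}\big)\le\exp\big(CN+C(|\lambda|\sigma\ell)^{1/3}\big).$$

For the lower bounds, we perturb two exponential laws so that all first-order effects cancel.

**Lemma 6.** *Let $\theta\in\{1/2,1\}$. Let $U,V$ be smooth functions supported in $[1/4,3/4]$, with integral zero, $|U|,|V|\le1/2$, and $|U'|,|V'|\le\ell/4$. The formulas*
$$1+(\kappa-1)F(s)=\kappa^{1-\theta+\theta s}(1+U(s)),\qquad 1+(\kappa-1)G(s)=\kappa^{\theta s}(1+V(1-s)),\qquad 0\le s<1,$$
*define laws $P_U,Q_V\in\mathcal P$. Their function $\Psi_{U,V}(x)=(1-1/\kappa)\Phi(1+x)$ satisfies*
$$\Psi_{U,V}(x)=\Psi_{0,0}(x)+\kappa^{\theta x}\int U(s)V(s-x)\,ds\qquad(|x|<1/4),$$
*and $\Psi_{0,0}(0)=0$. If $\theta=1/2$, then $\Psi_{0,0}(x)=\sigma_+x_+-\sigma_-x_-+O_\omega(x^2)$, where $\sigma_\pm>0$ and $1/\sigma_--1/\sigma_+\ge1/(8+\ell)$.*

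This lets us embed functions of an inner product. Let $n=2^d$ and $Z=(\langle u,v\rangle)_{u,v\in\{\pm1\}^d}$. Functions of $Z$ are taken entrywise. The first bound below is of the type proved by Razborov (2003) for symmetric predicates, and we give a direct proof.

**Lemma 7.** *There is an absolute $c_0>0$ such that, for large even $d$,*
$$\operatorname{rank}_{c_0}(|Z|)\ge e^{cd},\qquad \Delta_{2\sqrt n}(|Z|)\ge cd^{-1/4},$$
$$\Delta_{n/3}(|Z|)\ge cd^{-1/2},\qquad\Delta_{n/3}(\mathbb 1(Z=0))\ge cd^{-1/2}.$$

### Proof of Lemma 4

Adding one constant to all $F_i$, or to all $G_j$, multiplies columns or rows by numbers of modulus one. After shifting and rescaling, we may assume that $J=[0,1]$ and that all values lie in $[0,1]$, with $\lambda$ replaced by $\lambda|J|pq$.

Use Lemma 1 to split the matrix into at most $e^{2CL}$ blocks. On a block with centers $F^0,G^0$, the integral $\int F_iG_j$ equals
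$$K_{ij}=\int(F_i-F^0)(G_j-G^0)$$
plus a row term and a column term. We have $\gamma_2(K)\le L^{-2}$. By the exponential series and submultiplicativity, the block of phases has norm at most $e^{|\lambda|/L^2}$. Summing over blocks gives $\exp(2CL+|\lambda|/L^2)$. Take $L=1+|\lambda|^{1/3}$. ∎

### Proof of Lemma 5

Choose $s_0<\dots<s_N$, with $s_0\in(-1,0)$ and $s_N\in(3,4)$, such that each cell $J_a=(s_{a-1},s_a]$ has length at most $1/(\kappa\ell^2)$. Require also that $F^0$ be continuous at every $s_a$, and $G^0$ at every $e^0-s_a$. Put
$$p_a=F^0(s_a)-F^0(s_{a-1}),\qquad z_a=1+(\kappa-1)G^0(e^0-s_a),\qquad q_a=z_{a-1}-z_a,$$
and let $\sigma=\sum_{a=1}^Np_az_a$. The $z_a$ are nonincreasing and lie in $[1,\kappa]$. Since $\sum p_a=1$, we have $\sigma\ge1$.

We bound $\sum_a(|J_a|p_aq_a)^{1/3}$. At most $2\ell$ cells have $z_{a-1}>2z_a$, and each contributes at most $\ell^{-2/3}$. On the other cells, $q_a/z_a\le2\log(z_{a-1}/z_a)$. By Hölder's inequality, those cells contribute at most
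$$\Big(\sum|J_a|\Big)^{1/3}\Big(\sum p_az_a\Big)^{1/3}\Big(\sum q_a/z_a\Big)^{1/3}\le(10\sigma\ell)^{1/3}.$$
The total is strictly less than $5(\sigma\ell)^{1/3}$. We can therefore fix $\tau\in(0,1)$ with
$$\sum_a\big(|J_a|(p_a+2\tau)(q_a+2\tau)\big)^{1/3}\le5(\sigma\ell)^{1/3},\qquad \sum_a(p_a-2\tau)(z_a-\tau)\ge\frac\sigma2.\tag{4}$$

The grid consists of continuity points. Hence we can choose $\delta$ and $\mathcal N$ so that
$$|F(s_a)-F^0(s_a)|\le\tau,\qquad |g_t(s_a)-z_a|\le\tau$$
for all $a$, all $t\in I$ and all pairs in $\mathcal N$. By (3), shrinking $\mathcal N$ gives $|e(P,Q)-e^0|\le\delta$. Since $g_t$ is nonincreasing, (2) and (4) give
$$\Phi'(t)\ge\sum_a\big(F(s_a)-F(s_{a-1})\big)g_t(s_a)\ge\sigma/2 .$$
This proves (i).

For $t\in I$, the integrand in (2) vanishes outside $[0,3]$. Thus, up to row and column terms, $\Phi_{ij}(t)=\sum_a\int_{J_a}F_i\,g_{t,j}$. On $J_a$, the two families take values in common intervals of lengths $p_a+2\tau$ and $q_a+2\tau$. Apply Lemma 4 on each cell, multiply the bounds, and use (4). This proves (ii). ∎

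### Proof of Lemma 6

Both right-hand sides are nondecreasing in $s$, because $\theta\ell/2\ge\ell/4$. Their endpoint values lie in $[1,\kappa]$. They therefore define laws on $[0,1]$.

Fix $|x|<1/4$, and let $f=1+(\kappa-1)F$ and $g=g_{1+x}$. Since $\mathbb EA=1-\int_0^1F$, and similarly for $B$, equation (2) becomes
$$\kappa\Psi_{U,V}(x)=(\kappa-1)\Big(x-1+\int_0^1F+\int_0^1G\Big)+\int_{\mathbb R}(f-1)(g-1).\tag{5}$$
Write $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0,g_0$ correspond to $U=V=0$. Then $f_1=f_0U$ and $g_1=g_0V(\cdot-x)$. The perturbation changes the first term of (5) by $\int f_1+\int g_1$. The total change is therefore
$$\int(f_1g_0+f_0g_1+f_1g_1).$$
On the supports of $f_1$ and $g_1$, the product $f_0g_0$ is the constant $\kappa^{1+\theta x}$. Since $\int U=\int V=0$, the stated identity follows. At $x=0$, (5) reduces to $\int_0^1fg-\kappa$, which vanishes for $U=V=0$.

Now let $\theta=1/2$ and $U=V=0$. Then $A$ has an atom at $0$ of mass $(\sqrt\kappa-1)/(\kappa-1)$, and $B$ has an atom at $1$ of mass $(\kappa-\sqrt\kappa)/(\kappa-1)$. The rest of each law has a bounded density. Hence the law of $A+B$ consists of an atom at $1$ and a bounded density, which gives the expansion of $\Psi_{0,0}$. Its one-sided slopes are
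$$\sigma_+=\frac1\kappa\int_{[0,1]}g_0\,df_0=\sqrt\kappa-1+\frac\ell2,$$
$$\sigma_-=\sigma_+-\frac{(\sqrt\kappa-1)(\kappa-\sqrt\kappa)}{\kappa}=1-\frac1{\sqrt\kappa}+\frac\ell2 .$$
Thus $0<\sigma_-\le\ell$ and $\sigma_+\ge\ell+\ell^2/8$, which proves the last inequality. ∎

### Proof of Lemma 7

Let $z$ be uniform on $\{\pm1\}^d$ and put $X=\sum_jz_j$. The characters of the cube diagonalize every matrix $\phi(Z)$. The eigenvalues are $n\hat\phi(S)$ for $S\subseteq[d]$, where $\hat\phi(S)=\mathbb E[\phi(X)\prod_{j\in S}z_j]$. Therefore $\Delta_r(\phi(Z))^2$ is the sum of the $\hat\phi(S)^2$ after the $r$ largest are deleted. Write $\pi_p=4^{-p}\binom{2p}{p}\ge c/\sqrt{p+1}$.

*Frobenius bounds.* For $\phi(y)=\mathbb 1(y=0)$, $|S|=2p$ and $d=2p+2q$,
$$|\hat\phi(S)|=\frac1{2\pi}\int_0^{2\pi}\sin^{2p}\lambda\,\cos^{2q}\lambda\,d\lambda=\frac{(2p)!\,(2q)!}{4^{p+q}\,p!\,q!\,(p+q)!}.$$
It follows that $\binom d{2p}\hat\phi(S)^2=\pi_p\pi_q\pi_{p+q}\ge cd^{-3/2}$.

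For even $y$, we have $\mathbb E[z_1z_2|y+z_1+z_2|]=\mathbb 1(y=0)$. So the coefficient of the absolute value at size $2p\ge2$ equals that of the indicator at size $2p-2$ in dimension $d-2$. For both functions, every nonempty $S$ of even size therefore satisfies
$$\hat\phi(S)^2\ge cd^{-3/2}\Big/\binom d{|S|}\ge\frac c{dn}.$$
There are $n/2-1$ such sets. Deleting $n/3$ of them leaves mass at least $c/d$.

Each even size in $[d/4,3d/4]$ contains at least $2^{0.8d}/(d+1)\ge4\sqrt n$ sets. Deleting $2\sqrt n$ sets leaves at least half of those of each such size, and hence mass at least $cd\cdot d^{-3/2}$.

*Entrywise bound.* With $\operatorname{sinc}y=(\sin y)/y$, define
$$h(y)=\cos(\pi y/4)\operatorname{sinc}^4(\pi y/32),\qquad w(y)=h(y+2)-2h(y)+h(y-2),$$
and let $W=w(Z)$. The function $h$ is the characteristic function of a law on $\{\pi/8\le|\lambda|\le3\pi/8\}$. For such $\lambda$, every coefficient of $e^{\mathrm i\lambda X}$ has modulus at most $\cos^d(\pi/8)$. Hence $\|W\|_2\le4n\cos^d(\pi/8)$.

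We have $w(y)=O(y^{-4})$, and summation by parts gives $\sum_{y\in2\mathbb Z}w(y)|y|=4h(0)=4$. For each even $y$, the ratio $\Pr(X=y)/\pi_{d/2}$ is at most $1$ and tends to $1$. Dominated convergence yields
$$\langle W,|Z|\rangle=(4+o(1))\,\pi_{d/2}n^2,\qquad \sum_{u,v}|W_{uv}|\le C_0\,\pi_{d/2}n^2,$$
with an absolute $C_0\ge1$. Put $c_0=1/C_0$. If $M$ has rank $r$ and $\|M-|Z|\|_{\max}\le c_0$, then
$$2\pi_{d/2}n^2\le\langle W,M\rangle\le\|W\|_2\sqrt r\,\|M\|_F\le4n^2(d+1)\cos^d(\pi/8)\sqrt r .$$
Thus $r\ge e^{cd}$. ∎

### Proof of Theorem 1

*Upper bound.* First suppose all pairs $(P_i,Q_j)$ lie in one neighborhood from Lemma 5. Let $\zeta$ have density $\varphi(y)$ proportional to $\operatorname{sinc}^4(y/4)$. This variable is symmetric and has finite variance. Moreover, $\varphi$ is an absolute constant times an average of the functions $e^{\mathrm i\lambda y}$ with $|\lambda|\le1$.

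Let $\Pi_I$ be the projection onto $I$. For $\Lambda\ge1$, define
$$\tilde E_{ij}=\mathbb E\,\Pi_I\big(\Phi_{ij}^{-1}(\zeta/\Lambda)\big)=\min I+\int_I\Pr\big(\zeta>\Lambda\Phi_{ij}(t)\big)\,dt .$$
We have $\Pr(\zeta>y)=\frac12-y\int_0^1\varphi(vy)\,dv$. Also, (2) gives $\gamma_2((\Phi_{ij}(t))_{ij})\le C\kappa$ for $t\in I$. Lemma 5(ii) and submultiplicativity now give
$$\gamma_2(\tilde E)\le C\kappa\Lambda\exp\big(CN+C(\Lambda\sigma\ell)^{1/3}\big).\tag{6}$$

To bound the error, fix an entry and put $\psi(y)=\Pi_I(\Phi_{ij}^{-1}(y))-E^\omega_{ij}$. If $|y|\le\delta$, then $\Phi_{ij}^{-1}(y)\in I$, so $\psi(y)=y/\bar s$ for some $\bar s$ with $\max(1,\sigma/2)\le\bar s\le\kappa$. In this case,
$$|\psi(y)-y/\kappa|=\frac{|y|}{\bar s}\Big(1-\frac{\bar s}\kappa\Big)\le\frac{2(1-1/\kappa)}{\sigma}|y| .$$
For every $y$, both $\psi(y)$ and $y/\kappa$ lie between $0$ and $y$. If $|y|>\delta$, their difference is thus at most $y^2/\delta$. Since $\mathbb E\zeta=0$,
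$$\|\tilde E-E^\omega\|_{\max}\le\frac{2(1-1/\kappa)\,\mathbb E|\zeta|}{\sigma\Lambda}+\frac{\mathbb E\zeta^2}{\delta\Lambda^2}.$$

Take $\Lambda=4(1-1/\kappa)\mathbb E|\zeta|/(\sigma\varepsilon)$. For small $\varepsilon$, the error is at most $\varepsilon$. Since $1-1/\kappa\le2(1-2\omega)$, we have $\Lambda\sigma\ell\le CD_\omega/\varepsilon$. For small $\varepsilon$, (6) is therefore at most $\exp(C(D_\omega/\varepsilon)^{1/3})$.

Finitely many of these neighborhoods cover $\mathcal P^2$. By the Lebesgue number lemma, $\mathcal P$ has a finite partition such that the product of any two parts lies in one of them. These choices depend only on $\omega$. Summing over the resulting blocks shows that, for $\varepsilon\le\varepsilon_0(\omega)$, every expectile matrix is entrywise within $\varepsilon$ of a real matrix with
$$\gamma_2\le\exp\big(C(D_\omega/\varepsilon)^{1/3}\big).$$

It remains to remove the matrix size from Lemma 2. The distance $W_1$ is the $L^1$ distance between distribution functions, so Lemma 1 gives an $\varepsilon/(2\kappa)$-net of $\mathcal P$ of size at most $e^{C\kappa/\varepsilon}$. Let $E^{\rm net}$ be the expectile matrix indexed by this net. By (3), every $E^\omega$ is within $\varepsilon$ of a matrix obtained by selecting and repeating rows and columns of $E^{\rm net}$. Lemma 2 gives
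$$r_\omega(3\varepsilon)\le\operatorname{rank}_{2\varepsilon}(E^{\rm net})\le C\kappa\varepsilon^{-3}\exp\big(C(D_\omega/\varepsilon)^{1/3}\big).$$
The prefactor is absorbed for small $\varepsilon$.

*Lower bound.* Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $|\chi|,|\chi'|\le1$. Its autocorrelation $\Gamma(y)=\int\chi(s)\chi(s-y)\,ds$ is smooth and even, is positive at $0$, and vanishes for $|y|\ge1$. For $u\in\{\pm1\}^d$ and an amplitude $a>0$, define
$$U_u(s)=a\sum_{j=1}^du_j\,\chi\big(8d(s-\tfrac14)-2(j-1)\big).$$
These functions are supported in $[1/4,1/2]$. For $|x|\le1/(8d)$, distinct bumps do not overlap, and
$$\int U_u(s)U_v(s-x)\,ds=\frac{a^2}{8d}\,\Gamma(8dx)\,Z_{uv}.$$

Take $\theta=1/2$ and $a=\ell/(32d)$, and put $\xi=a^2\Gamma(0)/(8d)$. Lemma 6 applies for large $d$. Give row $u$ the law $P_{U_u}$ and column $v$ the law $Q_{U_v}$.

The number $x=E^\omega_{uv}-1$ is the zero of $\Psi_{U_u,U_v}$. This function has slope in $[1-1/\kappa,\kappa-1]$ and value $\xi Z_{uv}=O_\omega(d^{-2})$ at $0$. Hence $x=O_\omega(d^{-2})$. Because $\Gamma$ is even,
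$$\kappa^{x/2}\Gamma(8dx)=\Gamma(0)+O_\omega(d^{-2}).$$
Lemma 6 therefore gives $\sigma_+x_+-\sigma_-x_-=-\xi Z_{uv}+O_\omega(d^{-4})$. Solving for $x$, we obtain, uniformly over entries,
$$E^\omega=\mathbf J-\alpha Z-\eta|Z|+O_\omega(d^{-4}),\tag{7}$$
where $\alpha=\frac\xi2(1/\sigma_-+1/\sigma_+)$ and $\eta=\frac\xi2(1/\sigma_--1/\sigma_+)$. Since $D_\omega=\ell\tanh(\ell/2)\le\min(\ell,\ell^2/2)$, there is an absolute $c_1>0$ with
$$\eta\ge\frac{c\,\ell^2}{(8+\ell)d^3}\ge\frac{c_1D_\omega}{d^3}.$$

Let $d$ be the largest even integer with $\varepsilon\le c_0c_1D_\omega/(2d^3)$. If $\|M-E^\omega\|_{\max}\le\varepsilon$, then $(\mathbf J-\alpha Z-M)/\eta$ is entrywise within $c_0/2+O_\omega(1/d)$ of $|Z|$. For small $\varepsilon$, Lemma 7 gives $\operatorname{rank}M\ge e^{cd}-d-1$, and $d\ge c(D_\omega/\varepsilon)^{1/3}$. ∎

### Proof of Theorem 2

(a) Equation (7) implies
$$\Delta_r(E^\omega)\ge\eta\,\Delta_{r+d+1}(|Z|)-O_\omega(d^{-4}).$$
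Apply Lemma 7 with $r=\sqrt n$ and with $r=n/4$. The main terms are at least $cD_\omega d^{-13/4}$ and $cD_\omega d^{-7/2}$, and both dominate the remainder.

(b) Use the same functions $U_u$, now with $\theta=1$ and $a=d^{-\beta-2}$. Call the resulting expectile matrix $E$. Put
$$\tau=d^{-2\beta-6},\qquad H(s)=\tau^{\beta+2}\chi\big((s-\tfrac58)/\tau\big),$$
and let $E'$ be the expectile matrix obtained by replacing every $U_u$ with $U_u+H$, in both rows and columns.

All these perturbations and their derivatives up to order $\beta+1$ are $O_\beta(1/d)$. Thus Lemma 6 applies for large $d$, and both models have densities as claimed. For $|x|<1/8$, the cross terms between $H$ and the $U_u$ vanish. Adding $H$ therefore changes $\Psi(x)$ by exactly
$$\kappa^x\tau^{2\beta+5}\Gamma(x/\tau).$$

Suppose $Z_{uv}\ne0$. Then $|\Psi_{U_u,U_v}(0)|$ lies between $cd^{-2\beta-5}$ and $Cd^{-2\beta-4}$. By the slope bounds, the zero satisfies $\tau<|x|<1/8$ for large $d$. The added term vanishes there, so $E'_{uv}=E_{uv}$.

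Suppose $Z_{uv}=0$. Then $E_{uv}=1$. On $|x|\le1/(8d)$, the new function equals $\Psi_{0,0}(x)+\kappa^x\tau^{2\beta+5}\Gamma(x/\tau)$, which does not depend on $(u,v)$. By the slope bounds, its zero $x_*$ lies in this interval and satisfies $|x_*|\ge\tau^{2\beta+5}\Gamma(0)/(\kappa-1)$. Consequently,
$$E'-E=x_*\,\mathbb 1(Z=0).\tag{8}$$
Lemma 7 gives
$$\Delta_{n/8}(E)+\Delta_{n/8}(E')\ge\Delta_{n/4}(E'-E)\ge\frac{c}{\kappa-1}\,d^{-(2\beta+5)(2\beta+6)-1/2}.$$
For large $d$, one of the two models satisfies the stated bound. ∎

### Proof of Theorem 3

*Upper bound.* The functions $\sin(\lambda_\nu t)$, $\nu\ge1$, form an orthonormal basis of $L^2[0,2]$, and $\int_b^2\sin(\lambda_\nu t)\,dt=\lambda_\nu^{-1}\cos(\lambda_\nu b)$. The distribution function $F_{ij}$ of $b_{ij}$ therefore has coefficients $\lambda_\nu^{-1}K^\nu_{ij}$, where $K^\nu_{ij}=\mathbb E\cos(\lambda_\nu b_{ij})$.

By Assumption 1, $K^\nu$ is the real part of a complex matrix of rank at most $k$. Hence its rank is at most $2k$, and $\|\hat K^\nu-K^\nu\|_2\le2\|Y^\nu-K^\nu\|_2$. Lemma 3 with $v=1/R$ and $a=2/R$ gives
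$$\mathbb E\|\hat K^\nu-K^\nu\|_F^2\le16k\,\mathbb E\|Y^\nu-K^\nu\|_2^2\le Ckn/R .$$
Clipping cannot increase the error. By Parseval's identity,
$$\frac1{mn}\,\mathbb E\sum_{i,j}\|\hat F_{ij}-F_{ij}\|_{L^2}^2\le\frac{Ck}{Rm}\sum_{\nu\le T}\lambda_\nu^{-2}+\sum_{\nu>T}\lambda_\nu^{-2}\le\frac{Ck}{Rm}.$$

The function in Step 5 is nonpositive at $0$, is nonnegative at $2$, and has slope at least $w_-$. Replacing $\hat F_{ij}$ with $F_{ij}$ changes it by at most $\|\hat F_{ij}-F_{ij}\|_{L^1}$ and moves its zero to $E^\omega_{ij}$. Thus, for all $\omega$ simultaneously,
$$w_-|\hat E^\omega_{ij}-E^\omega_{ij}|\le\sqrt2\,\|\hat F_{ij}-F_{ij}\|_{L^2}.$$
Squaring and averaging proves the bound.

*Lower bound.* By reflection, assume $\omega\le1/2$. Split the rows into $k$ groups of nearly equal size, and let group $h$ use only route $h$. Set all client delays to zero. Let $Q_{jh}$ put mass $p_{jh}\in\{\omega(1-\eta),\omega(1+\eta)\}$ at $0$ and the rest at $1$, where
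$$\eta=\tfrac18\min\Big\{1,\sqrt{k/(\omega Rm)}\Big\}.$$
The expectile of such a law is $\omega(1-p)/(\omega(1-p)+(1-\omega)p)$. Between the two values of $p$, its derivative has magnitude at least $1/(18\omega)$. The two possible expectiles therefore differ by at least $\eta/9$.

The two laws have Kullback–Leibler divergence at most $32\omega\eta^2$. Changing one $p_{jh}$ affects at most $2m/k$ entries, each observed with probability $R$. The corresponding data laws thus have divergence at most $64\omega\eta^2Rm/k\le1$. The affected sets of entries partition the matrix, so Assouad's lemma gives mean squared error per entry at least $c\eta^2$. ∎
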